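# Squaring the GRPO Convergence Bound: A Critical-Level Perspective on Normalized Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Ge, Yin, Liang and Zhang proved that exact GRPO on $n$ orthogonal prompts, each with one correct answer, reaches squared gradient norm $O(\bar C n/T)$ within $T$ steps, where $\bar C$ bounds the average reward standard deviation. We prove the square of this rate, $O((\bar\sigma n/T)^2)$, where $\bar\sigma\le\bar C$ is the expected average itself. The algorithm and step size are unchanged. The bound is uniform over initializations, needs no margin or realizability, and allows autoregressive log-linear policies with any number of correct answers. The exponent of $n/T$ is optimal. The constant depends on the prompt, and we show that it must. Up to logarithms, the squared rate also holds with high probability when orthogonality is weakened to linear independence. With no condition across prompts, and even with finite groups of sampled responses, the gradient norm of GRPO's objective decays as $\tilde O(T^{-1/3})$ instead of the standard $O(T^{-1/4})$.

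## 1 Introduction

GRPO [1] trains a language model by comparing responses to one prompt and dividing their centered rewards by the standard deviation. Ge et al. [2, 3] explain this division as a step size adapted to local curvature. Their guarantee multiplies the usual nonconvex rate $n/T$ by an average standard deviation.

Is $n/T$ the right rate to start from? Faster rates for softmax policies are known under tabular parameterization or conditions on the features [4, 5]. We show that a faster rate holds for arbitrary features within each prompt. A log-linear objective can be flat only near finitely many *values*, and its gradient grows at least linearly with the distance from them. An ascent method must therefore spend a long stretch close to one such value. During that stretch the objective barely changes, so the gradients are small and the reward standard deviation is nearly constant.

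**Contributions.**

- We square the rate in the main theorem of [2] and remove its unique-answer and variance assumptions (Theorem 2). In the model of [2], the constant is explicit in two geometric quantities.
- We classify the last-iterate rates in that model, which shows that the new exponent is optimal (Theorem 3).
- We weaken and then remove orthogonality, improving the exponent that [3] obtains for interacting prompts (Theorem 4).

## 2 Preliminaries and problem setting

**Notation.** Norms are Euclidean or spectral, and $C_0$ denotes a universal constant that may change between occurrences. We write $N=T/n$ for the expected number of updates per question.

**Problem setup.** A response to question $i\in[n]$ has at most $H$ tokens from a finite vocabulary. After prefix $w$, token $j$ has probability
$$\pi_\theta(j\mid i,w)\propto\exp(\langle x_{i,w,j},\theta\rangle+b_{i,w,j}),\qquad\theta\in\mathbb R^d .$$
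The features $x$ and offsets $b$ are fixed and arbitrary. Rewards are deterministic and binary, and each question has at least one correct and one incorrect response. Let $J_i(\theta)$ be the success probability, and set
$$\sigma_i=\sqrt{J_i(1-J_i)},\qquad F_i=2\arcsin\sqrt{J_i}.$$
Then $\nabla F_i=\nabla J_i/\sigma_i$, as observed in [6, 7]. Fix $D>0$ with $D\ge H\max\|x_{i,w,j}-x_{i,w,j'}\|$.

Starting from a deterministic $\theta_0$, both algorithms draw $i(t)$ independently and uniformly, and update
$$\theta_{t+1}=\theta_t+\eta\nabla h_{i(t)}(\theta_t).\tag{1}$$

- **REINFORCE** uses $h_i=J_i$ and $0<\eta\le2/D^2$.
- **GRPO** uses $h_i=F_i$ and $0<\eta\le1/D^2$.

The setting of [2], which we call the **basic model**, has $H=1$, $b=0$, and exactly one correct answer among $K$. If $X_{\max}$ is the largest spectral norm of its feature matrices $X_i$, we may take $D=\sqrt2X_{\max}$. Our ranges then include the step sizes $1/X_{\max}^2$ and $1/(2X_{\max}^2)$ used there.

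## 3 Main theoretical results

We state the geometric input first and the rates afterwards. Appendices B–D contain the proofs.

**Connection between gradients and critical levels.** A *certificate* for $h:\mathbb R^d\to[0,\pi]$ is a nonempty finite set $\Sigma\subset[0,\pi]$ and a number $c\in(0,D/2]$ such that
$$\|\nabla h(\theta)\|\ge c\,\operatorname{dist}(h(\theta),\Sigma)\qquad\text{for all }\theta\in\mathbb R^d.\tag{2}$$
We write $M=|\Sigma|$.

**Lemma 1 (Existence of certificates).** Let $\varphi:[0,1]\to[0,\pi]$ be a polynomial or $\varphi(p)=2\arcsin\sqrt p$. Then each $\varphi(J_i)$ has a certificate, and so does $\frac1n\sum_i\varphi(J_i)$.

**Lemma 2 (Explicit certificate).** In the basic model, $J_i$ and $F_i$ have certificates with
$$M=2,\qquad c=\frac{\gamma\rho}{2\pi D(3+4\log K)}.$$
Here $\gamma$ and $\rho$ are a distance and an inradius defined in Appendix C.2. Both are positive for every choice of features.

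**Cross-question interaction.** Let $V_i$ be the span of the differences $x_{i,w,j}-x_{i,w,j'}$.

**Assumption 1 (Orthogonality).** The spaces $V_1,\dots,V_n$ are pairwise orthogonal.

This follows from the condition $X_iX_j^\top=0$ used in the proofs of [2, 3].

**Convergence rates.** In the next two theorems, $(\Sigma,c)$ is any certificate for $h_i$. It does not depend on $n$, $T$ or $\theta_0$.

**Theorem 1 (REINFORCE).** Under Assumption 1, for every $i$, $\theta_0$ and $T\ge1$,
$$\min_{0\le t<T}\mathbb E\|\nabla J_i(\theta_t)\|^2\le C_0\Big(\frac{M}{\eta c}+M^2D\Big)^2\Big(\frac nT\Big)^2 .$$

**Theorem 2 (GRPO; main result).** Let $\bar\sigma_i=\frac1T\sum_{t<T}\mathbb E\,\sigma_i(\theta_t)$. Under Assumption 1, for every $i$, $\theta_0$ and $T\ge1$,
$$\boxed{\ \min_{0\le t<T}\mathbb E\|\nabla J_i(\theta_t)\|^2\le A_i^2\Big(\frac nT\,\bar\sigma_i\Big)^2,\qquad A_i=C_0\Big(\frac{M^2}{\eta^2c^3}+M^4D\Big).\ }$$
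In the basic model with $\eta=1/D^2$, one may take $A_i=C_0D\big(D^2\log K/(\gamma\rho)\big)^3$.

The bound of [2] is $O(X_{\max}^2\frac nT\bar C_i)$, where $\bar C_i$ averages deterministic upper bounds on $\sigma_i(\theta_t)$. Thus $\bar\sigma_i\le\bar C_i$. For $n\ge2$ we also have $\bar C_i\ge\sigma_i(\theta_0)$, since question $i$ may not have been drawn yet. In contrast, $\bar\sigma_i$ can tend to zero.

**Theorem 3 (Last iterate).** Under Assumption 1, for either algorithm, $J_i(\theta_t)$ increases almost surely to a deterministic limit $p_\infty$, and $\mathbb E[p_\infty-J_i(\theta_T)]=O((1+N)^{-1})$.

In the basic model, $p_\infty=\sup J_i$. If $P$ is the convex hull of the incorrect answers' features, then $\mathbb E\|\nabla J_i(\theta_T)\|^2$ has the following order.

| Position of the correct feature | REINFORCE | GRPO |
|---|---|---|
| Relative interior of $P$ | $O(e^{-\Omega(N)})$ | $O(e^{-\Omega(N)})$ |
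| Relative boundary of $P$ | $\Theta((1+N)^{-2})$ | $\Theta((1+N)^{-2})$ |
| Outside $P$ | $\Theta((1+N)^{-2})$ | $\Theta((1+N)^{-4})$ |

The constants here depend on the question, $\eta$ and $\theta_0$, but not on $n$ or $T$.

**Theorem 4 (Without orthogonality).** Let $h=\frac1n\sum_ih_i$. There are constants $\eta_0,A>0$, depending only on the instance, such that for every $\theta_0$ and $T\ge3$, each statement below holds with probability at least $1-2/T$.

(a) If the sum $V_1+\dots+V_n$ is direct and $\eta=\eta_0/\log T$, then $\frac1T\sum_{t<T}\|\nabla h_i(\theta_t)\|\le A\log^2T/T$ for all $i$. For GRPO this implies
$$\min_{t<T}\|\nabla J_i(\theta_t)\|^2\le\Big(\frac{A\log^2T}{T}\cdot\frac1T\sum_{t<T}\sigma_i(\theta_t)\Big)^2 .$$

(b) For arbitrary features and $\eta=\eta_0(\log T)^{1/3}T^{-2/3}$,
$$\frac1T\sum_{t<T}\|\nabla h(\theta_t)\|\le A\,\frac{(\log T)^{2/3}}{T^{1/3}} .$$

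(c) Statement (b) also holds for on-policy GRPO with $G\ge2$ sampled responses per step. Its objective is $h=\frac1n\sum_i\varphi_G(J_i)$, with $\varphi_G$ given in Appendix B, and the constants also depend on $G$.

Since gradients are bounded, the bounds on averaged gradient norms hold in expectation too, with a larger $A$.

**Proof sketch.** By (2), at least half of the first $N$ updates of a question occur within $O(1/N)$ of $\Sigma$. The objective is monotone, so $\Omega(N)$ consecutive updates occur near one level. Their total gain is $O(1/N)$, which makes the mean of $\|\nabla F_i\|^2$ over them $O(N^{-2})$. On this stretch $\sigma_i=O(\bar\sigma_i+1/N)$, and $\nabla J_i=\sigma_i\nabla F_i$ gives Theorem 2 when $\bar\sigma_i>1/N$. Otherwise the initial gradient is already small enough. Without orthogonality, we recover approximate monotonicity over blocks of steps.

## 4 Sharpness examples

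### 4.1 The exponent two is optimal

Give each question its own plane, with correct feature $(0,0)$ and incorrect features $(1,0),(-1,0),(0,-1)$. This is the boundary case of Theorem 3. For fixed $\theta_0$ and $T\ge n$, we get $\bar\sigma_i=\Theta(1)$ and $\min_{t<T}\mathbb E\|\nabla J_i(\theta_t)\|^2=\Theta((n/T)^2)$.

### 4.2 The constant cannot depend on $X_{\max}$ alone

Fix $T\ge n$ and let $\epsilon=N^{-1/2}$. Give each question its own plane, with correct feature $(0,0)$ and incorrect features $(-\epsilon,0),(0,-1)$. Then $X_{\max}=1$. Run GRPO from zero with $\eta=1/2$, so that $J_i\ge1/3$ throughout.

If $\vartheta$ is the first coordinate in the plane of question $i$, then $\partial_\vartheta J_i=\epsilon J_i^2e^{-\epsilon\vartheta}$ and $0\le\partial_\vartheta F_i\le\epsilon/2$. At any $t<T$, the question has had at most $2N$ updates with probability at least $1/2$, and in that case $\epsilon\vartheta\le1/2$. Hence
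$$\min_{t<T}\mathbb E\|\nabla J_i(\theta_t)\|^2\ge\frac{n}{162eT}.$$

### 4.3 Per-question guarantees need a condition across questions

Take $d=1$ and two questions with features $(0,1,-1)$ and $(0,2,-1)$, the first answer being correct in each. Their only stationary points are maxima at $0$ and $-\frac13\log2$. Each update map is nondecreasing by Lemma 3 below. It fixes one endpoint of $[-\frac13\log2,0]$ and moves the other inward, so this interval is invariant. On the interval, $|J_1'|^2+|J_2'|^2$ has a positive minimum. Thus the hypothesis of Theorem 4(a) cannot simply be dropped.

## 5 Conclusion

On every fixed orthogonal log-linear instance, GRPO satisfies the square of its previously known stationarity rate. The same geometry improves the rates for interacting prompts and sampled responses.

The constants can be large, so the bound of [2] may be smaller over short horizons. Outside Lemma 2, we prove that certificates exist but do not estimate them. We do not claim that the exponent in Theorem 4(b) is optimal. For GRPO, that statement concerns its transformed objective rather than the mean reward.

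## A Related works

**Theory of GRPO.** The closest work is [2], from which we take the exact-update model, the link between variance and curvature, and the decoupling by orthogonality. Its extension [3] treats interacting prompts. For REINFORCE and an importance-sampled variant of GRPO, it bounds the expected squared gradient of the mean reward by $O(T^{-1/2})$, which gives $O(T^{-1/4})$ for the norm. Theorem 4(b) improves the exponent for the norm, with an instance-dependent constant. The arcsine and finite-group objectives come from [6, 7]. Prompt weightings are compared in a model of the training dynamics in [8].

**Softmax policy gradient.** Tabular policy gradient has value error $\Theta(1/T)$ [4], and [5] gives feature conditions for global convergence with linear features. The analyses of autoregressive policies in [9, 10] assume a positive margin. These works address global success, which may be impossible under our assumptions.

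**Gradient inequalities.** Lemma 1 is a form of the Bochnak–Łojasiewicz inequality [11] in logarithmic coordinates. Its proof adapts standard arguments about critical values at infinity [12, 13]. For o-minimal methods in the study of gradient dynamics, see [14, 15]. The decomposition in Lemma 2 follows Ji and Telgarsky's treatment of logistic regression [16]. Combining time blocks with a Łojasiewicz inequality is an established technique in stochastic approximation [17].

## B Extra Notations and Update Formulae

Given a certificate, write $\Delta(v)=\operatorname{dist}(v,\Sigma)$.

**Decoupling.** The function $J_i$ depends only on the projection of $\theta$ onto $V_i$, and its gradient lies in $V_i$. Fix $i$ and define the deterministic sequence
$$u_0=\theta_0,\qquad u_{k+1}=u_k+\eta\nabla h_i(u_k),\qquad v_k=h_i(u_k),\qquad g_k=\|\nabla h_i(u_k)\|.$$
Let $k(t)\sim\operatorname{Bin}(t,1/n)$ count the draws of $i$ before time $t$. Under Assumption 1, $\theta_t$ and $u_{k(t)}$ have the same projection onto $V_i$.

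**Finite groups.** Draw $G$ independent responses $o_l$ with rewards $r_l$. Let $\bar r$ be their mean and $\hat\sigma=\sqrt{\bar r(1-\bar r)}$. Sampled GRPO replaces the gradient in (1) by
$$\hat g=\frac1G\sum_{l=1}^G\frac{r_l-\bar r}{\hat\sigma}\nabla\log\pi_\theta(o_l\mid i),$$
with $\hat g=0$ if $\hat\sigma=0$. The mean score is $\nabla J_i/J_i$ given success and $-\nabla J_i/(1-J_i)$ given failure. Conditioning on the rewards therefore gives $\mathbb E\hat g=(\mathbb E\hat\sigma)\nabla J_i/\sigma_i^2=\nabla[\varphi_G(J_i)]$, where
$$\varphi_G(0)=0,\qquad\varphi_G'(p)=\sum_{j=1}^{G-1}\binom Gj\frac{\sqrt{j(G-j)}}G\,p^{j-1}(1-p)^{G-j-1}.$$
Jensen's inequality gives $\mathbb E\hat\sigma\le\sigma_i$. Hence the polynomial $\varphi_G$ satisfies $0\le\varphi_G(p)\le2\arcsin\sqrt p\le\pi$.

## C Analysis of Smoothness and Critical Levels

**Lemma 3 (Derivative bounds).** At every $\theta$,
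$$\|\nabla J_i\|\le D\min(J_i,1-J_i)\le2D\sigma_i^2,\qquad\|\nabla\log\sigma_i\|\le D,$$
$$\|\nabla^2J_i\|\le\tfrac54D^2\sigma_i^2\le\tfrac12D^2,\qquad\|\nabla^2F_i\|\le\tfrac74D^2\sigma_i\le D^2.$$

*Proof.* Differentiate along a unit vector. Write $p=J_i$, $\sigma=\sigma_i$ and $\ell=\log\pi_\theta(o\mid i)$. Each token contributes a centered feature to $\ell'$ and minus a variance to $\ell''$. Thus $|\ell'|\le D$ and $-D^2/4\le\ell''\le0$.

The identity $p'=\mathbb E[r\ell']=-\mathbb E[(1-r)\ell']$ gives the first bound, and $(\log\sigma)'=p'(1-2p)/(2\sigma^2)$ gives the second.

The variable $Y=(\ell')^2+\ell''$ has mean zero and lies in $[-D^2/4,D^2]$. The third bound follows from
$$p''=\mathbb E[rY]=\sigma^2\big(\mathbb E[Y\mid r=1]-\mathbb E[Y\mid r=0]\big).$$

Finally, $F_i''=p''/\sigma-(p')^2(1-2p)/(2\sigma^3)$. With $q=\min(p,1-p)$, the last term has absolute value at most $D^2\sigma(1-2q)/(2(1-q)^2)\le D^2\sigma/2$. ∎

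In particular, $\|\nabla h_i\|\le D$ and $\eta\|\nabla^2h_i\|\le1$ for both algorithms. Therefore
$$\tfrac12\eta g_k^2\le v_{k+1}-v_k\le\tfrac32\eta g_k^2.\tag{3}$$

### C.1 Proof of Lemma 1

"Definable" refers to the real field expanded by restricted analytic functions and all real power functions. This structure is o-minimal and polynomially bounded [18]. We use the following standard consequences [19].

1. Definable subsets of $\mathbb R$ are finite unions of points and intervals. Definability is preserved by composition, inversion, differentiation and taking infima.
2. Apart from finitely many points, a definable function on an interval is $C^1$ and monotone on each of finitely many subintervals. Their number is uniformly bounded in a definable family.
3. A definable family of nonempty sets admits a definable choice function.
4. A definable $f:(0,1)\to\mathbb R$ satisfies $|f(\epsilon)|\le\epsilon^{-L}$ for some integer $L$ and all small $\epsilon$.

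Let $h$ be one of the functions in the lemma. Put $\tilde h(y)=h(\log y)$ for $y\in(0,\infty)^d$, with the logarithm taken coordinatewise. Each $J_i(\log y)$ is a rational expression in real powers of the coordinates. The function $\arcsin\sqrt p$ is definable as the inverse of $\sin^2$ on $[0,\pi/2]$. Hence $\tilde h$ is definable, and so is
$$\Gamma(y)=\big\|(y_l\,\partial_l\tilde h(y))_{l\le d}\big\|=\|\nabla h(\log y)\|.$$
We may assume that $h$ is nonconstant. On its range $I$, an interval, define the definable function $m(v)=\inf\{\Gamma(y):\tilde h(y)=v\}$. If a differentiable curve satisfies $\tilde h(y(v))=v$, the chain rule gives
$$1\le\Gamma(y(v))\sum_{l=1}^d\Big|\frac{y_l'(v)}{y_l(v)}\Big|.\tag{4}$$

**Step 1: $m$ has finitely many zeros.** Otherwise it vanishes on an open interval $I_0$. For $v\in I_0$ and $\epsilon\in(0,1)$, choose $y(v,\epsilon)$ definably with $\tilde h=v$ and $\Gamma<\epsilon$. By fact 4, applied to $y_l$ and $1/y_l$, the definable sets
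$$I_L=\{v\in I_0:\ \epsilon^L\le y_l(v,\epsilon)\le\epsilon^{-L}\text{ for all }l\text{ and all }0<\epsilon<1/L\},\qquad L=1,2,\dots,$$
cover $I_0$. Some $I_L$ is infinite and therefore contains an open interval $I'$.

By fact 2, each $y_l(\cdot,\epsilon)$ has at most $Q$ monotone $C^1$ pieces, with $Q$ independent of $\epsilon$. For $\epsilon<1/L$, each piece contributes at most $2L\log(1/\epsilon)$ to $\int_{I'}|\partial_v\log y_l|\,dv$. Integrating (4) yields
$$|I'|\le2dQL\,\epsilon\log(1/\epsilon),$$
which is false for small $\epsilon$.

**Step 2: near any $s\in\bar I$, we have $m(v)\ge c_s|v-s|$ for some $c_s>0$.** Work on one side of $s$ within $I$, and let $\tau=|v-s|$. By Step 1, $m>0$ for small $\tau>0$. Choose a definable curve with $\tilde h=v$ and $\Gamma\le2m(v)$.

Each function $\tau y_l^{-1}\,dy_l/d\tau$ is definable, so it has a limit in $[-\infty,\infty]$ as $\tau\downarrow0$. An infinite limit would give $|\log y_l|/\log(1/\tau)\to\infty$ by integration, contradicting fact 4. The sum in (4) is thus $O(1/\tau)$, which proves the claim.

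**Step 3.** Let $\Sigma$ consist of the endpoints of $I$ and the zeros and discontinuities of $m$. This set is finite. Step 2 proves (2) for values in an open neighborhood of $\Sigma$. The remaining values form a compact set on which $m$ is continuous and positive. Decreasing $c$ completes the proof. ∎

### C.2 Proof of Lemma 2

Drop the index $i$. Let $a$ be the correct answer and put $z_j=x_j-x_a$. Let $\mathcal C$ be the convex cone generated by the $z_j$, and set
$$W=\mathcal C\cap(-\mathcal C),\qquad\mathcal B=\{j:z_j\in W\},\qquad\mathcal E=[K]\setminus\mathcal B.$$
If a nonnegative combination of the $z_j$ lies in $W$, then every $z_j$ with positive coefficient lies in $W$. So the $z_j$ with $j\in\mathcal B$ generate $W$ as a cone, and the convex hull of the others misses $W$. Consequently
$$\gamma=\operatorname{dist}\big(W,\operatorname{conv}\{z_j:j\in\mathcal E\}\big),\qquad\rho=\min_{w\in W,\ \|w\|=1}\ \max_{j\in\mathcal B}\langle z_j,w\rangle$$
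both lie in $(0,D]$. By convention, $\gamma=D$ if $\mathcal E=\emptyset$, and $\rho=D$ if $W=\{0\}$.

Let $f=-\log J$ and $f_{\mathcal B}=\log\sum_{j\in\mathcal B}e^{\langle z_j,\theta\rangle}$, and let $\omega(\theta)$ be the total probability of $\mathcal E$. Then
$$J=(1-\omega)e^{-f_{\mathcal B}},\qquad\nabla f=(1-\omega)\nabla f_{\mathcal B}+\sum_{j\in\mathcal E}\pi_\theta(j)z_j.\tag{5}$$
The function $f_{\mathcal B}$ depends only on the projection $P_W\theta$, and $f_{\mathcal B}(\theta)\ge\rho\|P_W\theta\|$. It therefore attains its minimum $f^*\in[0,\log K]$ at some $w^*\in W$. Put $p^*=e^{-f^*}$, so that $J\le p^*$.

Let $g=\|\nabla f\|$. Projecting (5) onto $W^\perp$, and then applying the triangle inequality to (5), gives
$$\gamma\omega\le g,\qquad(1-\omega)\|\nabla f_{\mathcal B}\|\le g+D\omega\le2Dg/\gamma.\tag{6}$$
For $x=f_{\mathcal B}-f^*$, convexity gives
$$x\le\|\nabla f_{\mathcal B}\|\,\|P_W\theta-w^*\|\le\|\nabla f_{\mathcal B}\|(x+2\log K)/\rho.$$
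Hence $1-e^{-x}\le\min(x,1)\le(1+2\log K)\|\nabla f_{\mathcal B}\|/\rho$. With (6), this yields
$$1-\frac J{p^*}=\omega+(1-\omega)(1-e^{-x})\le\frac g\mu,\qquad\mu=\frac{\gamma\rho}{D(3+4\log K)}.\tag{7}$$
It follows that $\|\nabla J\|=Jg\ge\frac\mu2\min(J,p^*-J)$.

For $F$, write $J=\sin^2\psi$ and $p^*=\sin^2\psi^*$ with $0<\psi\le\psi^*\le\pi/2$. Then
$$\|\nabla F\|=g\tan\psi\ge\mu\tan\psi\,\frac{\sin(\psi^*-\psi)\sin(\psi^*+\psi)}{\sin^2\psi^*}\ge\mu\,\frac{\sin\psi\,\sin(\psi^*-\psi)}{\sin\psi^*}\ge\frac\mu\pi\min(\psi,\psi^*-\psi).$$
The last two steps use $\sin(\psi^*+\psi)\ge\sin\psi^*\cos\psi$ and $\sin\psi^*\le\sin\psi+\sin(\psi^*-\psi)$. Since $F=2\psi$, the constant $c=\mu/(2\pi)$ works with $\Sigma=\{0,p^*\}$ for $J$ and with $\Sigma=\{0,2\psi^*\}$ for $F$. ∎

## D Convergence Analysis of the Main Results

### D.1 Auxiliary lemma

**Lemma 4 (A long stretch near one level).** Suppose Assumption 1 holds and $N\ge512M^2$. Put
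$$\delta=\frac{64M}{\eta c^2N},\qquad\beta=2e^{-N/(256M^2)}\le\min\Big\{\frac12,\ C_0\frac{M^8}{N^4}\Big\}.$$
There are a level $s\in\Sigma$, a deterministic set $S\subset\{0,\dots,T-1\}$ with $|S|\ge T/(8M)$, and events $E_t$ for $t\in S$, such that:

1. $\Pr(E_t)\ge1-\beta$, and $|h_i(\theta_t)-s|<\delta$ on $E_t$.
2. Some $t\in S$ satisfies $\mathbb E[\|\nabla h_i(\theta_t)\|^2\mathbf 1_{E_t}]\le2^{11}M^2/(\eta cN)^2$.

*Proof.* Define the increasing function $\Phi(v)=\int_0^v\max(\delta,\Delta(x))^{-2}dx$. Bounding the integrand by a sum over $\Sigma$ gives $\Phi\le4M/\delta$.

Suppose $\Delta_k:=\Delta(v_k)\ge\delta$. By (2) and (3), $[v_k,v_{k+1}]$ has an initial segment of length $\eta c^2\Delta_k^2/2$. This length is at most $\Delta_k$, because $\eta c^2\le1/2$ and $\Delta_k\le\pi$. So $\max(\delta,\Delta)\le2\Delta_k$ on the segment, and
$$\Phi(v_{k+1})-\Phi(v_k)\ge\eta c^2/8.$$
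As $v_k$ is nondecreasing, there are at most $32M/(\eta c^2\delta)=N/2$ such indices.

At least $N/2$ integers $k\in[0,N)$ therefore have $\Delta_k<\delta$. For some $s\in\Sigma$, at least $N/(2M)$ of them satisfy $|v_k-s|<\delta$. By monotonicity these are consecutive, say $k_0,\dots,k_1$. By (3),
$$\sum_{k_0\le k<k_1}g_k^2\le4\delta/\eta.$$

Put $w=N/(16M)\ge1$, so that $k_1-k_0\ge8w-1\ge7w$. Define
$$S=\mathbb Z\cap[n(k_0+2w),\,n(k_1-2w)],\qquad E_t=\{k_0\le k(t)<k_1\}.$$
Then $|S|\ge3nw-1\ge T/(8M)$. For $t\in S$, Bernstein's inequality gives
$$\Pr(E_t^c)\le\Pr(|k(t)-t/n|\ge2w)\le2\exp\Big(-\frac{2w^2}{N+2w/3}\Big)\le\beta.$$
The process $k(t)$ spends expected time $n$ at each integer. Hence
$$\sum_{t\in S}\mathbb E[\|\nabla h_i(\theta_t)\|^2\mathbf 1_{E_t}]\le4n\delta/\eta.$$
Dividing by $|S|$ proves the second claim. ∎

### D.2 Proofs of Theorems 1 and 2

*Proof of Theorem 1.* If $N<512M^2$, use $\|\nabla J_i\|\le D\le512M^2D/N$. Otherwise Lemma 4 bounds the minimum by $2^{11}M^2/(\eta cN)^2+D^2\beta$, and $\beta\le C_0M^4/N^2$. ∎

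*Proof of Theorem 2.* Write $\sigma=\sigma_i$ and $\bar\sigma=\bar\sigma_i$.

**Case 1: $N\bar\sigma\le1$.** By Lemma 3, an update on question $i$ has length at most $2\eta D\sigma\le2\sigma/D$. It therefore lowers $\log\sigma$ by at most $2\sigma$. Other updates leave $\sigma$ unchanged. For $t<T$,
$$\log\mathbb E\sigma(\theta_t)\ge\mathbb E\log\sigma(\theta_t)\ge\log\sigma(\theta_0)-\frac2n\sum_{t'<t}\mathbb E\sigma(\theta_{t'})\ge\log\sigma(\theta_0)-2.$$
Thus $\sigma(\theta_0)\le e^2\bar\sigma$, and
$$\|\nabla J_i(\theta_0)\|\le2e^4D\bar\sigma^2\le2e^4D\bar\sigma/N.$$

**Case 2: $N\bar\sigma>1$.** In this case
$$D^2M^8/N^4\le(M^4D\bar\sigma/N)^2.\tag{8}$$
If $N<512M^2$, the theorem follows from (8) and $\|\nabla J_i\|\le D$.

Otherwise apply Lemma 4 and put $\sigma^\circ=\frac12\sin s$. Since $\sigma=\frac12\sin F_i$, we have $|\sigma(\theta_t)-\sigma^\circ|\le\delta/2$ on $E_t$. Using $|S|\ge T/(8M)$ and $\Pr(E_t)\ge1/2$, we obtain
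$$\bar\sigma\ge\frac{\sigma^\circ-\delta/2}{16M}.$$
On each $E_t$, therefore,
$$\sigma(\theta_t)\le16M\bar\sigma+\delta\le\frac{80M\bar\sigma}{\eta c^2},$$
where we used $1/N<\bar\sigma$ and $\eta c^2\le1$. At the time given by Lemma 4(2), the identity $\nabla J_i=\sigma\nabla F_i$ yields
$$\mathbb E\|\nabla J_i(\theta_t)\|^2\le\Big(\frac{80M\bar\sigma}{\eta c^2}\Big)^2\frac{2^{11}M^2}{(\eta cN)^2}+D^2\beta.$$
Inequality (8) bounds the last term. The constant for the basic model follows from Lemma 2. ∎

### D.3 Proof of Theorem 3

Jensen's inequality and the Chernoff bound $\Pr(k(T)\le N/2)\le e^{-N/8}$ give $\mathbb E(1+k(T))^{-q}=\Theta((1+N)^{-q})$ for each $q>0$. Also, $\mathbb E\lambda^{k(T)}\le e^{-(1-\lambda)N}$ for $\lambda\in(0,1)$. It therefore suffices to prove the rates along $u_k$. The lower bounds need only be proved for large $k$, since a zero gradient at any step would freeze the sequence.

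**Values.** By (3), $v_k$ increases to a limit $s$ and $g_k\to0$. By (2), $s\in\Sigma$. For large $k$, the gap $\epsilon_k=s-v_k$ equals $\Delta(v_k)$. Hence $g_k\ge c\epsilon_k$ and $\epsilon_{k+1}\le\epsilon_k-\eta c^2\epsilon_k^2/2$, which gives $\epsilon_k=O(1/k)$. Since $J_i=\sin^2(F_i/2)$ is Lipschitz in $F_i$, the first claim follows for both algorithms.

Now consider the basic model, in the notation of Appendix C.2. Since $v_0>0$, the limit is the nonzero element of $\Sigma$, so $p_\infty=p^*=\sup J$. The correct feature lies outside $P$ exactly when $\mathcal B=\{a\}$, which is equivalent to $p^*=1$. It lies in the relative interior exactly when zero is a strictly positive combination of the $z_j$, that is, when $\mathcal E=\emptyset$.

**Case $p^*=1$.** Lemma 3 gives $g_k\le D\epsilon_k$ for both algorithms. By (3), $\epsilon_{k+1}\ge\epsilon_k-3\epsilon_k^2$. As $0<\epsilon_k\to0$, the increments of $1/\epsilon_k$ are bounded. Thus $\epsilon_k$ and $g_k$ are both $\Theta(1/k)$. Finally, $\|\nabla J(u_k)\|$ equals $g_k$ for REINFORCE and $\frac12g_k\sin\epsilon_k$ for GRPO.

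**Case $p^*<1$.** The update is $u_{k+1}=u_k-\alpha_k\nabla f(u_k)$, with $\alpha_k=\eta J(u_k)$ for REINFORCE and $\alpha_k=\eta J(u_k)/\sigma(u_k)$ for GRPO. In both cases $\alpha_k\to\alpha>0$, and $\alpha D^2(1-p^*)\le1/2$.

The Hessian of $f_{\mathcal B}$ is a covariance of vectors that span $W$ and include $z_a=0$. It is therefore positive definite on $W$, and its norm at $w^*$ is at most $D^2(1-p^*)$. Since $J(u_k)\to p^*$, (5) gives $\omega_k:=\omega(u_k)\to0$ and $w_k:=P_Wu_k-w^*\to0$. Linearizing $\nabla f_{\mathcal B}$ at $w^*$ in (5), we find $\lambda<1$ and $C$ such that, for large $k$,
$$\|w_{k+1}\|\le\lambda\|w_k\|+C\omega_k.\tag{9}$$

If $\mathcal E=\emptyset$, then $\omega_k=0$ and the gradient decays geometrically.

Otherwise $\omega_k>0$. The vector $\nabla\log\omega$ is a difference of two feature means, so its norm is at most $D$. The step lengths tend to zero, so $\omega_{k+1}/\omega_k\to1$. Dividing (9) by $\omega_{k+1}$ shows that $\|w_k\|=O(\omega_k)$. By (5) and (6), $\|\nabla f(u_k)\|=\Theta(\omega_k)$.

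It follows that $|\log(\omega_{k+1}/\omega_k)|=O(\omega_k)$. The increments of $1/\omega_k$ are thus bounded, and $\omega_k=\Omega(1/k)$. Conversely, (7) gives $\omega_k\le1-J(u_k)/p^*=O(1/k)$. Hence $\|\nabla J(u_k)\|=\Theta(1/k)$. ∎

### D.4 Proof of Theorem 4

We use the following case of [20, Theorem 3.5]. If a Euclidean martingale starts at $Z_0=0$ and has increments of norm at most $b$, then
$$\Pr\Big(\max_{j\le m}\|Z_j\|>x\Big)\le2e^{-x^2/(2mb^2)}.\tag{10}$$

**Lemma 5 (Noisy ascent).** Let $h:\mathbb R^d\to[0,\pi]$ have a certificate and satisfy $\|\nabla h\|\le D$ and $\|\nabla^2h\|\le D^2$. Suppose
$$\theta_{t+1}=\theta_t+\eta(\nabla h(\theta_t)+\xi_t),$$
where the $\xi_t$ are martingale differences with $\|\xi_t\|\le\kappa\|\nabla h(\theta_t)\|+\nu$. If $T\ge3$ and $\eta\le2^{-17}D^{-2}(1+\kappa^2\log T)^{-1}$, then with probability at least $1-2/T$,
$$\frac1T\sum_{t<T}\|\nabla h(\theta_t)\|\le C_0\Big(\frac{M\log T}{c\eta T}+\nu D\sqrt{\eta\log T}\Big).$$

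*Proof.* Set
$$m=\Big\lfloor\frac1{16\eta D^2}\Big\rfloor,\qquad\alpha=\eta m,\qquad q=2\sqrt{\frac{\log T}m},\qquad\zeta=16q\nu.$$
Then $q^2\le128\eta D^2\log T$ and $\kappa q\le1/32$. If $m>T$, the claimed bound exceeds $D$. So assume $m\le T$, and cover the first $T$ steps by $\lceil T/m\rceil$ blocks of length $m$, continuing the process past $T$ if necessary.

**One block.** Condition on the past at the start of a block, whose first iterate is $\theta$. Put $g=\|\nabla h(\theta)\|$ and $R=g+\zeta$. In the closed ball of radius $R/(8D^2)$ about $\theta$, the gradient differs from $\nabla h(\theta)$ by at most $R/8$, and $\|\xi_t\|\le b:=2\kappa R+\nu$.

Stop the noise sum at the first exit from this ball. By (10), with probability at least $1-2/T^2$, all its partial sums have norm at most $mqb\le mR/8$. On this event, for each $j\le m$ up to and including the exit time, the displacement after $j$ steps is within $\alpha R/4$ of $\eta j\nabla h(\theta)$. Its norm is at most $5\alpha R/4\le R/(8D^2)$, so no exit occurs.

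The block thus ends at $\theta^+=\theta+\alpha(\nabla h(\theta)+z)$ with $\|z\|\le R/4$. Since $\alpha D^2\le1$, smoothness gives
$$h(\theta^+)-h(\theta)\ge\frac\alpha2(g^2-\|z\|^2)\ge\frac\alpha{16}(7g^2-\zeta^2).\tag{11}$$
By a union bound, these conclusions hold in every block with probability at least $1-2/T$.

**Summing the blocks.** Put $\epsilon=\zeta+D/T$ and
$$\Psi(v)=\int_0^v\frac{dx}{\max(\epsilon,c\Delta(x))},\qquad\text{so that}\qquad\Psi(\pi)\le\frac{2M}c(1+\log(2T)).$$
Let $\Psi^+-\Psi^-$ denote the change of $\Psi\circ h$ over a block.

- If $g\ge\epsilon$, then (11) raises $h$ by at least $\alpha g^2/4$. On the initial segment of that length, (2) gives $c\Delta\le g+c\alpha g^2/4\le2g$. Hence $\Psi^+-\Psi^-\ge\alpha g/8$.
- If $g<\epsilon$, then (11) and $0\le\Psi'\le1/\epsilon$ give $\Psi^+-\Psi^-\ge-\alpha\epsilon/16$.

In both cases $\alpha g\le8(\Psi^+-\Psi^-)+2\alpha\epsilon$. Every gradient in the block has norm at most $2g+\epsilon$. Their norms therefore sum to at most $16(\Psi^+-\Psi^-)/\eta+5m\epsilon$. Telescoping gives
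$$\frac1T\sum_{t<T}\|\nabla h(\theta_t)\|\le\frac{16\Psi(\pi)}{\eta T}+10\epsilon.$$
Since $D\le1/(c\eta)$ and $\zeta\le C_0\nu D\sqrt{\eta\log T}$, the lemma follows. ∎

*Proof of Theorem 4.* By Lemmas 1 and 3, $h$ meets the hypotheses of Lemma 5. For (1), the noise is $\xi_t=\nabla h_{i(t)}(\theta_t)-\nabla h(\theta_t)$.

(a) The sum is direct, so there is a finite $\kappa_0$ with $\|z_i\|\le\kappa_0\|\frac1n\sum_jz_j\|$ for all $i$ and all choices $z_j\in V_j$. In particular, $\|\nabla h_i\|\le\kappa_0\|\nabla h\|$. Apply Lemma 5 with $\kappa=1+\kappa_0$, $\nu=0$ and $\eta_0=2^{-17}D^{-2}/(1+\kappa^2)$. This proves the first bound. For GRPO, bounding the minimum by the geometric mean and applying the AM–GM inequality twice gives
$$\min_{t<T}\sigma_i(\theta_t)\|\nabla F_i(\theta_t)\|\le\Big(\frac1T\sum_{t<T}\sigma_i(\theta_t)\Big)\Big(\frac1T\sum_{t<T}\|\nabla F_i(\theta_t)\|\Big),$$
which proves the second.

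(b) Apply Lemma 5 with $\kappa=0$, $\nu=2D$ and $\eta_0\le2^{-17}D^{-2}$. For the stated step size, both terms are $O((\log T)^{2/3}T^{-1/3})$.

(c) By Appendix B, the sampled update is unbiased for the gradient of $h=\frac1n\sum_i\varphi_G(J_i)$, which has a certificate by Lemma 1. The standardized rewards have mean square at most one, so $\|\hat g\|\le D$ by Cauchy–Schwarz. Since $\varphi_G$ is a polynomial, Lemma 3 shows that $\nabla^2h$ is bounded. Enlarge $D$ so that $\|\nabla^2h\|\le D^2$, and argue as in (b). ∎
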